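# Local noise has an additive cost in low-rank quantum state tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many copies are needed to reconstruct an arbitrary $n$-qubit state of rank $r$ and dimension $d=2^n$ after every qubit has passed through the same known, linearly invertible noise channel. With joint measurements and at fixed trace-norm accuracy, $O(rd+r^2\Gamma^n\,\mathrm{polylog}\,2r)$ copies suffice. Here $\Gamma$ depends only on the channel and tends to 1 for weak noise. The exponential overhead of undoing the noise is therefore added to the noiseless cost $rd$ and does not multiply it. For pure states we obtain the tight orders $\Theta(2^n+(1-2p)^{-2n})$ for dephasing at rate $p<1/2$ and $\Theta(2^n+(1-p)^{-n})$ for qubit loss at rate $p\ne1/2$. For loss, depolarizing noise, and all Pauli noise with error probability at most 4%, we find the threshold exponent of the rank below which $O(rd)$ copies suffice. It equals the hashing rate. The bounds concern copies, not computation time.

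---

Compressed sensing tomography, introduced by Gross, Liu, Flammia, Becker and Eisert [1], reconstructs a state of rank $r$ from $O(rd\log^2d)$ Pauli expectation values. Their motivating example is a pure state hit by an error with probability $p$ on each site. They treat it as a matrix of approximate rank $d^{h_2(p)}$, where $h_2$ is the binary entropy. Any constant error rate then multiplies the cost by a factor exponential in $n$. We ask how much of this factor is necessary.

Known Pauli noise only rescales Pauli expectation values, so its real price is paid in precision. We therefore count copies of the state, as in Ref. [2]. Without noise, $\Theta(rd/\varepsilon^2)$ copies are necessary and sufficient for small trace-norm error $\varepsilon$ [3–5]. Applying this result to the noisy state again incurs its exponentially larger rank, and does not recover the state before the noise.

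Work on error mitigation also points to a multiplicative penalty. Inverting the noise multiplies the sampling cost of an expectation value by an exponential factor [6], and exponential costs are unavoidable in general [7]. A single layer of noise already makes phase-state learning [8] and two-copy purity testing [9] exponentially expensive. Covering-number bounds for noisy tomography appear in Ref. [10]. To our knowledge, no published bound gives $O(rd)$ copies for all states of rank $r$ at a constant local error rate.

Our first result gives such a bound for every sufficiently weak single-qubit channel, up to exponentially large ranks. It removes the rank penalty entirely, and it recovers the state before the noise. The idea is to undo the noise one qubit at a time. Each qubit makes measurements more expensive, but also shrinks the subspace in which the state is known to lie. By the time the full overhead is due, few parameters remain.

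We then show that the bound is tight for pure states under dephasing and loss, and locate the rank at which noise stops being free. Finally, we show that measurements on single copies, including those of Ref. [1], cannot achieve this for depolarizing noise.

***Tomography behind local noise.*** Let $\mathcal D$ be a known channel from a qubit to a finite-dimensional system. Write $\mathcal N_A$ for its action on each qubit of a set $A$, and put $\mathcal N=\mathcal D^{\otimes n}$. Let $N(r,\varepsilon)$ be the least number of copies of $\mathcal N(\rho)$ from which some measurement returns $\hat\rho$ with $\|\hat\rho-\rho\|_{\rm tr}\le\varepsilon$. This must hold with probability at least $2/3$ for every state $\rho$ of rank at most $r\le d$. We write $\log$ for $\log_2$. Constants may depend on the channel and on other parameters declared fixed.

Two properties of the channel matter. The first is an entropy. Take trace-orthogonal Kraus operators $K_a$, put $\pi_a=\frac12\operatorname{tr}K_a^\dagger K_a$, and define the $2\times2$ matrix
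$$
G=\sum_aK_a^\dagger\big(\log\mathcal D(\mathbb 1)-\log\pi_a\big)K_a,\qquad H=\tfrac12\operatorname{tr}G,\qquad H^+=\lambda_{\max}(G).
$$
Then $1-H=S(\mathcal D(\mathbb 1/2))-S(\pi)$ is the coherent information of the maximally mixed input, or *hashing rate* [11]. For a Pauli channel, $H^+=H$ is the entropy of the error distribution. For loss, where the qubit is replaced by an orthogonal flag with probability $p$, we have $H^+=H=2p$.

The second property is the price of inversion. Call $\Gamma_0$ an *inversion constant* if there are a Hermiticity-preserving linear map $\mathcal R$ and a completely positive map $\mathcal E$ such that
$$
\mathcal D^\dagger\mathcal R=\mathrm{id},\qquad \mathcal D^\dagger\big(\mathcal R(X)^2\big)\le\mathcal E(X^2),\qquad \mathcal E(\mathbb 1)\le\Gamma_0\mathbb 1 \tag{1}
$$
for every Hermitian $X$ on the qubit and an ancilla.

Every injective $\mathcal D$ has a left inverse $\sum_iq_i\mathcal C_i$ with channels $\mathcal C_i$ and real $q_i$. By convexity of the square and the Kadison–Schwarz inequality, $\mathcal R=\sum_iq_i\mathcal C_i^\dagger$ gives $\Gamma_0=(\sum_i|q_i|)^2$, the overhead of Ref. [6]. For a Pauli channel with error probability $p<1/2$, the Neumann series for the inverse gives $\Gamma_0=(1-2p)^{-2}$. For loss, $\mathcal R(X)=(1-p)^{-1}X\oplus0$ gives $\Gamma_0=(1-p)^{-1}$.

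**Theorem 1 (Additive cost).** *Let $\mathcal D$ have inversion constant $\Gamma_0$, and fix $\Gamma\ge\Gamma_0$ with $\Gamma>2^{H^+}$. There is a constant $C$ such that for all $n$, $r$ and $0<\varepsilon\le1/2$,*
$$
N(r,\varepsilon)\le C\,\frac{rd}{\varepsilon^2}+r^2\,\Gamma^n\Big(\frac{\log2r}{\varepsilon}\Big)^{C}. \tag{2}
$$

As a qubit channel tends to the identity, one can take $\Gamma_0\to1$, and $H^+\le\log\|\mathcal D(\mathbb 1)\|+2S(\pi)\to0$. Thus $\Gamma<2$ is allowed for all sufficiently weak noise, including amplitude damping. At fixed accuracy the first term then dominates for $r\le d^R$, for any fixed $R<1-\log\Gamma$.

*Proof.* We state the ingredients here and prove them in the Appendix. We identify subspaces with their projectors and write $e(W)=1-\operatorname{tr}\rho W$.

Say that an observable $O$ has *cost* at most $V\ge1$ if $O=\mathcal N^\dagger(Q)$ for some Hermitian $Q$ with $\mathcal N^\dagger(Q^2)\le V\mathbb 1$. Measuring $Q$ on a noisy copy then estimates $\operatorname{tr}\rho O$ without bias and with variance at most $V$. Averaging observables preserves a bound on their cost. Applying (1) successively to the qubits outside $A$ shows that
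$$
\mathcal N_A^\dagger(\Pi)\ \text{ has cost at most }\ \Gamma_0^{\,n-|A|}\qquad\text{whenever }0\le\Pi\le\mathbb 1. \tag{3}
$$

**Lemma 1 (Tests).** *Fix $h>H^+$. There is $\kappa>0$ such that, for every set $A$ of $j$ qubits and every state $\sigma$ of rank at most $r$, some projector $\Pi_{\sigma,A}$ satisfies*
$$
\operatorname{tr}\sigma\,\mathcal N_A^\dagger(\Pi_{\sigma,A})\ge1-2^{-\kappa j},\qquad \operatorname{tr}\mathcal N_A^\dagger(\Pi_{\sigma,A})=O(r2^{hj}).
$$

In the next three lemmas, $0<t\le1/2$.

**Lemma 2 (First subspace).** *Suppose $2^{-\kappa n}\le t/16$. Using $O(rd/t+r^22^{hn}/t^2)$ copies, one can find a nonzero $W$ of dimension $O(r2^{hn})$ such that $e(W)\le t$ with probability at least $0.95$.*

**Lemma 3 (Descent).** *Let $W$ have dimension $K\ge1$. To each state $\sigma$ of rank at most $r$ on $W$, assign an observable $0\le O_\sigma\le\mathbb 1$ of cost at most $V$ with $\operatorname{tr}\sigma O_\sigma\ge1-t$. Using $O(rKVt^{-5})$ copies, one can select $\sigma$ so that*
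$$
\mathbb E\operatorname{tr}\rho(\mathbb 1-O_\sigma)\le\big(\sqrt{e(W)}+3\sqrt t\big)^2 .
$$

**Lemma 4 (Reconstruction).** *Let $W$ have dimension $K\ge1$, and suppose that every $0\le O\le\mathbb 1$ of rank at most $r$ has cost at most $V$. Using $O(rKVt^{-4}\log^5(2K/t))$ copies, one can find $\hat\rho$ with*
$$
\mathbb E\|\hat\rho-\rho\|_{\rm tr}\le3\sqrt{e(W)}+3\sqrt t .
$$

Choose $H^+<h<\log\Gamma$, and decrease $\kappa$ until $h+6\kappa<\log\Gamma$. Let $t$ be a small constant times $\varepsilon^2$. Put $t_j=2^{-\kappa j}$, and let $J$ be the least integer with $t_J\le t/16$. If $n<J$, then $d\le t^{-O(1)}$, and Lemma 4 with $W=\mathbb 1$ and $V=\Gamma^n$ proves (2).

Otherwise, obtain $W_n$ from Lemma 2 and condition on its success. For $j=n-1,\dots,J$, let $A$ consist of the first $j$ qubits. On fresh copies, apply Lemma 3 to $W_{j+1}$ with accuracy $t_j$ and $O_\sigma=\mathcal N_A^\dagger(\Pi_{\sigma,A})$. Let $W_j$ be the spectral projector of the selected $O_\sigma$ for eigenvalues at least $t_j$. It is nonzero, and
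$$
\dim W_j\le t_j^{-1}\operatorname{tr}O_\sigma=O(r2^{(h+\kappa)j}),\qquad \mathbb 1-W_j\le\mathbb 1-O_\sigma+t_j\mathbb 1 .
$$
Minkowski's inequality gives
$$
\sqrt{\mathbb Ee(W_j)}\le\sqrt{\mathbb Ee(W_{j+1})}+4\sqrt{t_j}.
$$
Summing over $j$ yields $\mathbb Ee(W_J)=O(t)$. By (3), the number of copies used in these steps is
$$
\sum_jO\big(r^2\,2^{(h+6\kappa)j}\,\Gamma^{n-j}\big)=O(r^2\Gamma^n).
$$
Finally, $\dim W_J\le r\,t^{-O(1)}$. Lemma 4 with $V=\Gamma^n$ achieves expected error $O(\sqrt t)$ within the budget (2). Markov's inequality completes the proof. $\square$

***Tight bounds for dephasing and loss.*** Both terms of (2) are needed. Dephasing at rate $p$ applies $\sigma^z$ with probability $p$.

**Theorem 2 (Dephasing and loss).** *Fix $p>0$ and a sufficiently small $\varepsilon>0$. Then*
$$
N(1,\varepsilon)=\begin{cases}\Theta\big(2^n+(1-2p)^{-2n}\big)&\text{for dephasing with }p<1/2,\\[2pt] \Theta\big(2^n+(1-p)^{-n}\big)&\text{for loss with }p<1,\ p\ne1/2.\end{cases}
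$$
*For such dephasing and $r\le n^k$, with $k$ fixed, one also has $N(r,\varepsilon)=\Omega(rd+r^2(1-2p)^{-2n})$.*

*Proof.* Apply Theorem 1 with $\Gamma=\max\{2,\Gamma_0\}$. For dephasing this is allowed because $h_2(p)<1$. For loss, the concave function $2p+\log(1-p)$ vanishes at $0$ and $1/2$. Hence $4^p<\Gamma_0$ when $p>1/2$, while $4^p<2$ when $p<1/2$.

The lower bound $\Omega(rd)$ holds even without noise [5]. For the other term, consider the orthogonal states $(|0^n\rangle\pm|1^n\rangle)/\sqrt2$. After dephasing they commute, and distinguishing them amounts to finding the sign of a coin's bias of size $(1-2p)^n$. This takes $\Omega((1-2p)^{-2n})$ trials. After loss they coincide unless all qubits survive, which takes $\Omega((1-p)^{-n})$ trials. The factor $r^2$ is proved in the Appendix. $\square$

Thus dephasing leaves the order of pure-state tomography unchanged precisely for $p\le\sin^2(\pi/8)\approx14.6\%$, among rates $p<1/2$.

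***The rank threshold.*** We next ask how mixed a state can be before noise becomes costly. Depolarizing noise at rate $p\le3/4$ applies each of $\sigma^x,\sigma^y,\sigma^z$ with probability $p/3$, so that $H=h_2(p)+p\log3$.

**Theorem 3 (Rank threshold).** *Fix $0\le R\le1$ and a channel $\mathcal D$. There is $c>0$ such that the following hold for large $n$.*

*(i) If $R>1-H$, then $N(r,\varepsilon)\ge rd^{1+c}$ for all $r\ge d^R$ and $\varepsilon\le1/2$.*

*(ii) Let $\mathcal D$ be loss, depolarizing noise, or a Pauli channel with error probability at most $0.04$. If $R<1-H$, then $N(r,\varepsilon)=O(rd/\varepsilon^2)$ for all $r\le d^R$ and $d^{-c}\le\varepsilon\le1/2$.*

*Proof.* Above the hashing rate, a noisy copy of a random state carries exponentially little information. The Appendix turns this into (i).

Part (ii) follows from Theorem 1 whenever $\log\Gamma_0\le H=H^+$, by choosing $2^H<\Gamma<2^{1-R}$. For loss with $p<1/2$, this inequality follows from the concavity just used. For the stated Pauli channels,
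$$
H\ge h_2(p)\ge-2\log(1-2p).
$$
The last inequality holds by concavity, since at $p=0.04$ it reads $0.2422\ldots\ge0.2405\ldots$.

For depolarizing noise, the Appendix establishes $\log\Gamma_0\le H$ up to $p=0.15$. Between that rate and the point $p\approx0.1893$ where $H=1$, it uses a refined descent. The noise is undone on a random set of qubits, and entropy contraction then forces the subspaces to shrink faster. $\square$

Some restriction on the channel is necessary in (ii). Dephasing has positive hashing rate for every $p<1/2$, yet by Theorem 2 even pure states become costly above $14.6\%$.

***Single-copy measurements.*** Our protocol measures many copies jointly. For depolarizing noise this is unavoidable.

**Observation 1 (No threshold for single copies).** *Let a Haar-random pure state undergo depolarizing noise at rate $p$. Suppose that $N$ adaptively chosen single-copy measurements yield a pure estimate with mean squared overlap $F\ge1/d$. Then*
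$$
N\ge4d\,(1-2p/3)^{-n}(F-1/d)^2 .
$$

The proof is a Fisher-information argument, given in the Appendix.

***Discussion.*** For weak, known local noise, the exponential rank factor in the example of Ref. [1] is not a true cost in copies. For loss and depolarizing noise, the noiseless order of copies suffices at every rank exponent below the hashing rate, and fails at every exponent above it. An estimate of $\rho$ also gives an equally accurate estimate of $\mathcal N(\rho)$, by contractivity.

For a general invertible channel we have only placed the rank threshold between $1-\max\{H^+,\log\Gamma_0\}$ and $1-H$. We also make no claim of efficient implementation, since our measurements range over large nets of states. Closing that gap and finding efficient measurements remain open.

## Appendix

### Details of the proof of Theorem 1

#### Selecting an observable

We use the following fact. *Given observables $0\le Q_1,\dots,Q_M\le\mathbb 1$, some measurement on $N$ copies of an unknown state $\omega$ returns an index $i$ with*
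$$
\mathbb E\operatorname{tr}\omega Q_i\ge\max_j\operatorname{tr}\omega Q_j-4\sqrt{(\ln M)/N}. \tag{4}
$$
Selection from $O(\log M)$ copies is due to Chen, O'Donnell, Pelecanos and Wright [12, App. A], improving on Bădescu and O'Donnell [13]. We include a proof that combines the exponential mechanism [14] with the measurement of Beigi and Tomamichel [15].

Replacing $Q_i$ by $\mathbb 1-Q_i$, we may minimize $q_i=\operatorname{tr}\omega Q_i$ instead. For $0<\mu\le1$, put
$$
L_i=\sum_{k=1}^NQ_i^{(k)},\qquad T_i=e^{-\mu L_i},\qquad S=\sum_iT_i,\qquad \Psi(X)=\int_0^\infty(S+z)^{-1}X(S+z)^{-1}dz .
$$
The map $\Psi$ is positive, and $\Psi(Sf(S))=f(S)$ for any function $f$. We measure the POVM $\{\Psi(T_i)\}$. It is implemented by the isometry $(Zv)(i,z)=T_i^{1/2}(S+z)^{-1}v$, followed by reading $i$.

Let $\hat Q^{(k)}=\bigoplus_iQ_i^{(k)}$ and $\hat q=\bigoplus_iq_i\mathbb 1$. Operator convexity gives $\sum_iT_i\ln T_i\ge S\ln(S/M)$. By operator monotonicity of the logarithm, for every $j$,
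$$
\sum_kZ^\dagger\hat Q^{(k)}Z=-\frac1\mu\Psi\Big(\sum_iT_i\ln T_i\Big)\le-\frac1\mu\ln\frac SM\le L_j+\frac{\ln M}\mu . \tag{5}
$$

Define $T_i',S',Z'$ in the same way, omitting the $k$th term of each $L_i$. Since $e^{-\mu}S'\le S\le S'$, the operator $B=S^{-1/2}(S'-S)S'^{-1/2}$ has norm at most $2\sinh(\mu/2)$. Moreover,
$$
S^{1/2}\big[(S+z)^{-1}-(S'+z)^{-1}\big]=S(S+z)^{-1}\,B\,S'^{1/2}(S'+z)^{-1}.
$$
Replacing $S$ by $S'$ in $Z$ therefore changes it by at most $\|B\|$ in norm. Then replacing $T_i$ by $T_i'$ changes it by at most $\mu/2$. Hence $\|Z-Z'\|\le2\mu$.

The isometry $Z'$ acts trivially on copy $k$, so $Z'^\dagger(\hat q-\hat Q^{(k)})Z'$ has expectation zero in $\omega^{\otimes N}$. With $Z$ in place of $Z'$, the expectation is at most $4\mu$. Combining this with (5) gives
$$
\mathbb Eq_i\le q_j+\frac{\ln M}{\mu N}+4\mu .
$$
Take $\mu=\frac12\sqrt{(\ln M)/N}$. If this exceeds 1, or if $M=1$, the claim is trivial. This proves (4).

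Now let $0\le O_i\le\mathbb 1$ have cost at most $V$. Average the estimator of $O_i$ over a block of $\lceil9V/t^2\rceil$ noisy copies, and clip the result to $[0,1]$. Its expectation is within $t/3$ of $\operatorname{tr}\rho O_i$. Applying (4) to such blocks yields
$$
\mathbb E\operatorname{tr}\rho O_i\ge\max_j\operatorname{tr}\rho O_j-t\qquad\text{from }O(Vt^{-4}\log2M)\text{ noisy copies.} \tag{6}
$$

#### Proof of Lemma 1

Choose $H^+<h'<h$. For a string $a$ of Kraus indices on $A$, let $K_a$ and $\pi_a$ denote the corresponding products. Let $P_y$ be the spectral projector of $\mathcal N_A(\mathbb 1)$ for the eigenvalue $y>0$. The number of distinct eigenvalues is polynomial in $j$.

Let $\Pi_y$ project onto the span of the spaces $P_yK_a\operatorname{range}\sigma$ with $y\le2^{h'j}\pi_a$, and set $\Pi=\sum_y\Pi_y$. At most $2^{h'j}/y$ strings qualify for each $y$. Thus
$$
\operatorname{tr}\mathcal N_A^\dagger(\Pi)=\sum_yy\operatorname{rank}\Pi_y\le\mathrm{poly}(j)\,r2^{h'j}=O(r2^{hj}).
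$$
For $s>0$ we also have
$$
\operatorname{tr}(\mathbb 1-\Pi)\mathcal N_A(\sigma)\le\sum_{y>2^{h'j}\pi_a}\operatorname{tr}P_yK_a\sigma K_a^\dagger\le2^{-sh'j}\|M_s\|^j .
$$
Here $M_s$ is the single-qubit operator
$$
M_s=\sum_a\pi_a^{-s}K_a^\dagger\mathcal D(\mathbb 1)^sK_a=\mathbb 1+s(\ln2)G+O(s^2).
$$
Since $h'>H^+$, we have $2^{-sh'}\|M_s\|<1$ for small $s$. $\square$

#### Proof of Lemma 2

Write $\rho=XX^\dagger$ with $X\in\mathbb C^{d\times r}$ and Frobenius norm $\|X\|_2=1$. Suppose we know $W$ with $\dim W=O(r2^{hn})$ and $e(W)\le2s$, where $t\le s\le1$. We show how to halve this error bound.

The set $\{Y:\|Y\|_2=1,\ \|(\mathbb 1-W)Y\|_2^2\le2s\}$ contains $X$. Covering the components inside and outside $W$ separately gives it a $\sqrt s/10$-net of size $M$, with
$$
\log M=O\big(rd+r^22^{hn}\log(2/s)\big).
$$
For $Y$ in the net, take $\Pi_Y$ from Lemma 1 for the state $YY^\dagger$ and all $n$ qubits. Put $O_Y=\mathcal N^\dagger(\Pi_Y)$. A noisy copy misses $\Pi_Y$ with probability $q_Y=\|(\mathbb 1-O_Y)^{1/2}X\|_2^2$. For the net point nearest to $X$,
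$$
q_Y\le\big(\sqrt s/10+2^{-\kappa n/2}\big)^2\le s/8 .
$$

For $\delta\le1/100$, consider the test that measures $\Pi_Y$ on $\lceil8/(s\delta)\rceil$ copies and accepts if the fraction of misses is at most $s/4$. By Chebyshev's inequality, it accepts with probability at least $1-\delta$ if $q_Y\le s/8$, and at most $\delta$ if $q_Y>s/2$.

Apply (4) to these tests with accuracy $\delta$. This takes $O(s^{-1}\delta^{-3}\log2M)$ copies and returns $Y$ with $q_Y\le s/2$, except with probability $3\delta$. Let $W'$ be the spectral projector of $O_Y$ for eigenvalues at least $1/2$. It is nonzero and has dimension $O(r2^{hn})$, and $e(W')\le2q_Y\le s$.

Start from $W=0$ and run through $s=2^kt$, decreasing $k$ to zero from the least value with $2s\ge1$. Use $\delta=(k+1)^{-2}/100$. The total failure probability is below $0.05$. The copy bound follows because $\sum_k(k+1)^62^{-k}$ converges. $\square$

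#### Proof of Lemma 3

Take a $\sqrt t$-net of the unit-norm $d\times r$ matrices with range in $W$. Its logarithmic size is $O(rK\log(2/t))$. Write $WX=aX'$, where $0\le a\le1$ and $X'$ is such a matrix. Let $Y$ be the net point nearest to $X'$, and put $\sigma=YY^\dagger$. Then
$$
\|(\mathbb 1-O_\sigma)^{1/2}X\|_2\le\|(\mathbb 1-W)X\|_2+\|X'-Y\|_2+\|(\mathbb 1-O_\sigma)^{1/2}Y\|_2\le\sqrt{e(W)}+2\sqrt t .
$$
Now apply (6) to the net. $\square$

#### Proof of Lemma 4

Take a net of mesh $t/K$, in operator norm, of the states of rank at most $r$ on $W$. Its logarithmic size is $O(rK\Lambda)$, where $\Lambda=\ln(1+K/t)$. For each net point $\sigma$, put
$$
O_\sigma=\Lambda^{-1}\ln(\mathbb 1+K\sigma/t),\qquad \hat\sigma=\frac{\sigma+tW/K}{1+t}.
$$
The observable $O_\sigma$ lies between $0$ and $W$ and has rank at most $r$. Select $\sigma$ by (6) with accuracy $t/\Lambda$, and output $\hat\sigma$.

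The error bound is trivial if $e(W)>1/2$. Otherwise let $\rho_W=W\rho W/\operatorname{tr}\rho W$, which has rank at most $r$. On $W$, the operators $\ln\hat\sigma$ and $\Lambda O_\sigma$ differ by a scalar independent of $\sigma$. The relative entropy, in nats, is therefore
$$
D(\rho_W\|\hat\sigma)=\text{const}-\Lambda\,\frac{\operatorname{tr}\rho O_\sigma}{\operatorname{tr}\rho W}.
$$
The net point nearest to $\rho_W$ has $\hat\sigma\ge\rho_W/(1+t)$, so its relative entropy is at most $t$. The selected point thus has $\mathbb ED(\rho_W\|\hat\sigma)\le3t$. Pinsker's inequality and the gentle measurement bound $\|\rho-\rho_W\|_{\rm tr}\le2\sqrt{e(W)}$ finish the proof. $\square$

### Details of the lower bounds

#### A packing

We follow Ref. [4]. For a fixed projector $P$ and a Haar-random projector $Q$, both of rank $r$ in dimension $d$, Lemma III.5 of Ref. [16] gives
$$
\Pr[\operatorname{tr}PQ\ge xr^2/d]\le e^{-r^2(x-1-\ln x)}\qquad(x>1).
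$$
For $r\le d/4$ and $x=d/(2r)$, this is at most $e^{-rd/14}$. Also $\|P-Q\|_{\rm tr}\ge2(r-\operatorname{tr}PQ)$. A greedy choice therefore yields
$$
M\ge e^{rd/14}\ \text{ projectors }P_i\text{ of rank }r\text{ with }\ \|P_i-P_j\|_{\rm tr}>r\quad(i\ne j). \tag{7}
$$

#### The factor $r^2$ in Theorem 2

Bounded $r$ is covered by the pure-state bound, so let $r$ be large. Fix an integer $w>k$. Take $r$ bit strings of weight $w$ and their $r$ complements. On the span of these basis vectors, define the rank-$r$ states
$$
\rho_i=\frac1{2r}\begin{pmatrix}\mathbb 1&U_i\\U_i&\mathbb 1\end{pmatrix},\qquad U_i=\mathbb 1-2P_i .
$$
Here the $P_i$ come from (7) with dimension $r$ and rank $\lfloor r/4\rfloor$. This gives $e^{\Omega(r^2)}$ states at mutual distance greater than $1/4$.

Dephasing fixes the diagonal blocks. It multiplies each entry of the other blocks by a factor between $0$ and $(1-2p)^{n-2w}$. Hence
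$$
D\big(\mathcal N(\rho_i)\,\big\|\,\mathbb 1_{2r}/2r\big)\le\ln\big(2r\operatorname{tr}\mathcal N(\rho_i)^2\big)\le(1-2p)^{2n-4w}.
$$
The Holevo and Fano inequalities give $N=\Omega(r^2(1-2p)^{-2n})$. $\square$

#### Proof of Theorem 3(i)

Losing a factor of at most four in the rank, assume $d^R/4\le r\le d/4$. Rotate the states $P_i/r$ of (7) by a common Haar-random unitary, which is revealed to the observer. Successful tomography identifies $i$. The Fano and Holevo inequalities, with subadditivity and concavity of entropy, give $N\chi=\Omega(rd)$, where
$$
\chi=S(\mathcal N(\mathbb 1/d))-\mathbb E\,S(\mathcal N(\rho))
$$
and $\rho$ is a normalized Haar-random projector of rank $r$. By Fannes' inequality, it suffices to show that $\mathbb E\|\mathcal N(\rho-\mathbb 1/d)\|_{\rm tr}=2^{-\Omega(n)}$. This is a standard decoupling estimate [17], which we derive for completeness.

Fix $\tau>0$ with $1-H+2\tau<R$. Let $T$ be a typical projector of $\mathcal N(\mathbb 1/d)$, of rank at most $2^{n(S(\mathcal D(\mathbb 1/2))+\tau)}$. Put $\Phi(X)=\sum_aTK_aXK_a^\dagger T$, summing over the strings with $\pi_a\le2^{-n(S(\pi)-\tau)}$. Both truncations discard exponentially small weight on the input $\mathbb 1/d=\mathbb E\rho$. By gentle measurement, we may replace $\mathcal N$ by $\Phi$ at exponentially small expected error.

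On the retained strings, the Gram matrix $g_{ab}=\operatorname{tr}(K_a^\dagger TK_b)/d$ satisfies $0\le g\le\operatorname{diag}(\pi_a)$. Summing over Pauli matrices $w$,
$$
\sum_w\|\Phi(w)\|_2^2=d^3\|g\|_2^2\le d^3\,2^{-n(S(\pi)-\tau)}.
$$
The coefficients $\operatorname{tr}\rho w$ for $w\ne\mathbb 1$ are centered and uncorrelated, with variance $(d/r-1)/(d^2-1)\le1/(rd)$. Therefore
$$
\mathbb E\|\Phi(\rho-\mathbb 1/d)\|_{\rm tr}^2\le\frac{\operatorname{rank}T}{r}\,2^{-n(S(\pi)-\tau)}\le\frac{d^{1-H+2\tau}}r=2^{-\Omega(n)}.\qquad\square
$$

### Details for depolarizing noise in Theorem 3(ii)

Put $u=4p/3$ and $\lambda=1-u$. Then $\mathcal D(X)=\lambda X+u\bar X$, where $\bar X$ is the average of the four Pauli conjugates of $X$ on the qubit. The hypothesis $H<1$ implies $p<0.19$.

#### The inversion constant

Take $\mathcal R(X)=(X-u\bar X)/\lambda$. Since $\bar X$ acts trivially on the qubit,
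$$
\lambda^2\mathcal D(\mathcal R(X)^2)=\mathcal D(X^2)-u\lambda\{X,\bar X\}-u^2\bar X^2 .
$$
Let $\mathcal F$ average the three nontrivial conjugations, so that $\bar X=(X+3\mathcal F(X))/4$. Substitute this expression and use $-\{X,\mathcal F(X)\}\le X^2+\mathcal F(X)^2$. Since $2\lambda\ge u$ and $\mathcal F(X)^2\le\mathcal F(X^2)$, the right side is at most
$$
\mathcal D(X^2)+\tfrac u8\big[(2\lambda+u)X^2+3(2\lambda-u)\mathcal F(X^2)\big].
$$
Thus (1) holds with
$$
\ell:=\log\Gamma_0=\alpha+\beta,\qquad \alpha=-2\log\lambda,\qquad \beta=\log\big(1+u-\tfrac54u^2\big).
$$

#### Entropy contraction

Let $f_0(x)=(1+3x)\ln(1+3x)-3x$, and suppose $f_0(\lambda)/f_0(1)\le\theta<1$. We claim that every state $\omega$ of a qubit and an ancilla satisfies
$$
D(\mathcal D(\omega)\|\bar\omega)\le\theta\,D(\omega\|\bar\omega). \tag{8}
$$
We use a comparison of metrics in the manner of Gao and Rouzé [18]. Work on the support of $\bar\omega$. Put $\Delta=\omega-\bar\omega$, $\omega_x=\bar\omega+x\Delta$ and $f(x)=D(\omega_x\|\bar\omega)$. Then $f(0)=f'(0)=0$ and
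$$
f''(x)=\int_0^\infty\operatorname{tr}\big[\Delta(\omega_x+z)^{-1}\Delta(\omega_x+z)^{-1}\big]dz .
$$
This integral is decreasing in $\omega_x$ and homogeneous of degree $-1$ in it. Since $\omega\le4\bar\omega$, the operator $\omega_x/(1+3x)$ decreases with $x$. Hence $f''/f_0''=(1+3x)f''/9$ is nondecreasing. Applying the monotone form of l'Hôpital's rule twice shows that $f/f_0$ is nondecreasing, which proves (8).

Now let $\omega$ be an $n$-qubit state, and let $A$ be a uniformly random set of $(1-b)n$ qubits. With entropies in bits, the chain rule reads
$$
n-S(\omega)=\sum_iD(\omega_{\le i}\,\|\,\omega_{<i}\otimes\mathbb 1/2).
$$
Noise on earlier qubits cannot increase the $i$th term. By (8), noise on qubit $i$ multiplies it by at most $\theta$. Averaging over $A$ gives
$$
n-\mathbb E_AS(\mathcal N_A(\omega))\le\big(b+(1-b)\theta\big)\big(n-S(\omega)\big). \tag{9}
$$

#### Two scalar inequalities

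On $[0,0.19]$, the functions $H$ and $H-\alpha$ are concave in $p$, the function $\beta$ is increasing, and $f_0(\lambda)$ is decreasing. The following values are accurate to $10^{-4}$.

| $p$ | $H$ | $H-\alpha$ | $\beta$ | $f_0(\lambda)/f_0(1)$ |
|---|---|---|---|---|
| 0.10 | 0.6275 | 0.2146 | | |
| 0.15 | 0.8476 | 0.2037 | 0.2016 | 0.6918 |
| 0.17 | 0.9271 | 0.1855 | 0.2172 | 0.6537 |
| 0.19 | 1.0026 | 0.1597 | 0.2303 | |

On $[0,0.10]$ we have $H-\alpha\ge2.14p\ge u/\ln2\ge\beta$. On $[0.10,0.15]$ we have $H-\alpha\ge0.203\ge\beta$. Thus $\ell\le H$ for $p\le0.15$.

For larger $p$ we claim that an admissible $\theta$ satisfies
$$
H-\alpha\ge\theta\beta+(1-\theta)(1-H). \tag{10}
$$
On $[0.15,0.17]$, take $\theta=0.70$ and bound $\beta$ by $0.218$. On $[0.17,0.19]$, take $\theta=0.66$ and bound $\beta$ by $0.231$. In each case the resulting difference between the two sides is concave and exceeds $0.004$ at both endpoints. This proves (10).

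#### The refined descent

It remains to treat $\ell>H$, in which case (10) holds. Define $b_*<1$ by $b_*+(1-b_*)\theta=H/\ell$. Then (10) gives
$$
b_*\ell=\frac{H-\theta\ell}{1-\theta}\ge\alpha+1-H>\alpha+R. \tag{11}
$$
Put $g=1-R-H>0$, $\tau=g/5$ and $h=H+\tau$. Let $t$ be a small constant times $\varepsilon^2$.

We raise an integer $m$ from $0$ to $\lfloor b_*n\rfloor$ in $O(1)$ steps, each of size at most $gn/(4\ell)$, while maintaining a subspace with
$$
\dim W\le d^{1-g/2}\,2^{-\ell m}. \tag{12}
$$
Lemma 2 provides the subspace for $m=0$ from $O(rd/t)$ copies, provided the constant $c$ in $\varepsilon\ge d^{-c}$ is small. Condition on its success.

To pass to a new value $m=bn$, apply Lemma 3 with
$$
O_\sigma=\mathbb E_A\,\mathcal N_A^\dagger(\Pi_{\sigma,A}),
$$
where $A$ is uniform among the sets of $n-m$ qubits. Its hypothesis holds because $2^{-\kappa(1-b_*)n}\le t$ for small $c$. These observables have cost at most $2^{\ell m}$. By (12) for the previous value of $m$, the step uses $O(rd^{1-g/4}t^{-5})$ copies.

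Let $W'$ be the spectral projector of the selected $O_\sigma$ for eigenvalues at least $1-\tau$. It is nonzero, and $\mathbb Ee(W')=O(e(W)+t)$.

To bound its dimension, put $\omega=W'/\dim W'$. On average over $A$, the state $\mathcal N_A(\omega)$ has weight at most $\tau$ outside $\Pi_{\sigma,A}$. The noise is unital, so Lemma 1 bounds the rank of this projector by $O(r2^{h(n-m)})$. Consequently
$$
\mathbb E_AS(\mathcal N_A(\omega))\le n\big(R+(1-b)H+2\tau\big)+O(1).
$$
Since $b+(1-b)\theta\le H/\ell<1$, inequality (9) gives, for large $n$,
$$
n-\log\dim W'\ge\frac\ell H\,n\,(g/2+bH)\ge ng/2+\ell m .
$$
This restores (12).

After the last step, $\mathbb Ee(W)=O(t)$. Every $0\le O\le\mathbb 1$ of rank at most $r$ satisfies
$$
\|\mathcal N^{-1}(O)\|\le\|\mathcal N^{-1}(O)\|_2\le\lambda^{-n}\sqrt r,
$$
so it has cost at most $V=d^{R+\alpha}$. By (11) and (12), $V\dim W=O(d^{1-g/2})$. Lemma 4 and Markov's inequality now complete the reconstruction. For small $c$, all steps after Lemma 2 together use $o(rd)$ copies. $\square$

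### Details for Observation 1

We bound the Fisher information as Gill and Massar do [19]. Outcomes are written as discrete, and gradients are taken on the unit sphere of $\mathbb C^d$.

Put $\nu=(1+\lambda)/2=1-2p/3$. Expanding $\mathcal N$ over the set of qubits that are replaced by $\mathbb 1/2$ shows that $\|\mathcal N(E)\|\le\nu^n\operatorname{tr}E$ for $E\ge0$. For a POVM $\{E_k\}$, the probabilities $p_k=\langle\psi|\mathcal N(E_k)|\psi\rangle$ therefore satisfy
$$
\sum_k\frac{|\nabla p_k|^2}{p_k}\le4\sum_k\|\mathcal N(E_k)\|\le4d\nu^n .
$$
By the chain rule for Fisher information, the probabilities $L_y(\psi)$ of the complete adaptive records $y$ satisfy $\sum_y|\nabla L_y|^2/L_y\le4Nd\nu^n$.

Let $\phi_y$ be the estimate, and put $f_y(\psi)=|\langle\phi_y|\psi\rangle|^2-1/d$. This is a spherical harmonic with Laplace eigenvalue $4d$, and $|\nabla f_y|\le1$. Integration by parts and the Cauchy–Schwarz inequality give
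$$
4d\,(F-1/d)=\mathbb E_\psi\sum_y\nabla L_y\cdot\nabla f_y\le\sqrt{4Nd\nu^n}.
$$
Squaring proves the claim. $\square$
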